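# Projective Rigidity, and Its Two Exceptions, in Branch-Free Sparse Flat Systems with the Fewest Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system is $s$-sparse flat if its state and input can be recovered from finitely many output samples after any $s$ sensors are discarded. With $m$ inputs, this takes at least $m+s$ scalar sensors. We ask which sensor suites attain the bound. We work with generic trajectories of analytic, submersive, discrete-time systems. We assume that the discarded readings follow from the others by branch-free formulas, such as those built from arithmetic operations, exponentials and trigonometric functions. Unless $s=1$ or $s=3$, we prove that, after fixed time shifts, every sensor is a ratio of two affine functions of one common flat output. For $s=1$ and $s=3$ we give counterexamples for every $m\ge2$. Reconstruction under $\bar s$ attacks uses $s=2\bar s$, so the exceptions never arise there. For these suites, removing the attack reduces to a static linear problem in $m$ unknowns.

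## I. Introduction

A controller whose sensors may be compromised must rely on redundancy among them. For linear plants, the state can be recovered despite $\bar s$ attacked sensors exactly when observability survives the removal of any $2\bar s$ sensors [2]. Shoukry et al. [1] carried this principle to differentially flat systems [3]. They call a system *$s$-sparse flat* if any $p-s$ of its $p$ sensors form a flat output, and they give a reconstruction algorithm for $2\bar s$-sparse flat systems.

A flat output of a plant with $m$ inputs has at least $m$ components. Sparse flatness therefore requires $p\ge m+s$, the counterpart of the Singleton bound for codes. We call a sensor suite *minimal* if equality holds. Linear combinations of a flat output give minimal suites, and so do the tangents of the bearings of a planar vehicle from distinct beacons. Nonlinear systems have many flat outputs, so one might expect many other designs. What are they?

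Earlier work studies maximally secure sensor sets [4] and unknown inputs [5] for linear systems. For nonlinear systems, Kim et al. [6] give conditions under which attack identification splits into smaller problems. To our knowledge, the structure of minimal sparse flat suites has not been considered.

We show that these suites are rigid. Suppose that the plant is analytic and submersive, and that any $m$ sensors predict the others by formulas without branch choices. If $s\notin\{1,3\}$, there are a flat output $\xi$, shifts $d_i$ and affine functions $A_i,B_i$ such that, generically,
$$y_i^{(t+d_i)}=\frac{A_i(\xi^{(t)})}{B_i(\xi^{(t)})},\qquad i=1,\dots,p. \tag{I.1}$$
Thus each sensor is a one-dimensional pinhole camera aimed at the same flat output. It is noted in [1] that feedback linearization does not make linear reconstruction methods available, since it needs the unknown state. For minimal suites, (I.1) supplies a linearization that needs only the readings.

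The closest mathematical results come from algebraic vision. Our proof leads to subvarieties of $(\mathbb P^1)^p$ that project birationally onto any $m$ factors. These are multiplicity-free in the sense of Brion [7]. Joint images of cameras are known to be multiplicity-free [8], [9]. For general one-dimensional cameras, the joint image determines the cameras when $p\ge m+2$ [10], [11]. Ito, Miura and Ueda [11, Theorem 1.1] also show that such images are dense in a component of the Hilbert scheme when $p\ge2m-1$.

Those results start from cameras. We prove a converse: *every* subvariety with the stated projection property comes from cameras when $p=m+2$ or $p\ge m+4$. The case $p=m+2$ is suggested by Brion's Cohen–Macaulay theorem together with the Hilbert–Burch theorem, although our proof uses neither. Our example for $s=1$ uses the factorization test of Al Ahmadieh and Vinzant [12]. Our example for $s=3$ extends Bol's planar five-web [13] to all dimensions.

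Section II states the problem. Section III removes the dynamics from it and shows that the relations among the sensors are rational. Section IV proves the rigidity theorem and constructs the exceptions. Section V applies the theorem to sensor attacks, and Section VI concludes.

## II. The Minimal Sensor Problem

### A. Notation

We write $[p]=\{1,\dots,p\}$, and $y_I$ for the components of $y$ indexed by $I$. A polynomial is *multiaffine* if it has degree at most one in each variable. A function is *linear-fractional* if it is a ratio of two affine functions. A statement holds *generically* if it holds on a dense open set.

### B. Dynamics and Attack Model

We consider
$$x^{(t+1)}=f(x^{(t)},u^{(t)}),\qquad y^{(t)}=h(x^{(t)})\in\mathbb R^p. \tag{II.1}$$
States and inputs range over connected open sets $\mathcal X\subseteq\mathbb R^n$ and $\mathcal U\subseteq\mathbb R^m$, with $m\ge1$. The map $f:\mathcal X\times\mathcal U\to\mathcal X$ is real-analytic and *submersive*, meaning that its Jacobian generically has rank $n$. Each $h_i$ is a quotient of real-analytic functions. The controller receives $y^{(t)}+a^{(t)}$, where $a^{(t)}$ is a sparse attack. Attacks enter only in Section V.

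We use the linear-algebraic framework of [14]. A *signal* is a quotient of real-analytic functions of $x^{(0)}$ and finitely many inputs $u^{(0)},u^{(1)},\dots$. Signals form a field $K$, and $\eta^{(t)}$ denotes the signal $\eta$ advanced by $t$ steps. Linear dependence of differentials is always over $K$.

Since $f$ is submersive, advancing a nonzero signal gives a nonzero signal. Hence a linear relation among differentials persists at later times with the same pattern of nonzero coefficients. Generic identities also persist.

### C. Sparse Flatness and Branch-Free Prediction

**Definition II.1 (Sparse Flatness).** A tuple $\eta$ of signals is a *flat output* if, for some $r$, the pair $(x^{(r)},u^{(r)})$ is generically a function of $\eta^{(0)},\dots,\eta^{(2r)}$. The system is *$s$-sparse flat* if $y_I$ is a flat output whenever $|I|=p-s$.

This relaxes the definition in [1] by allowing a singular set and a two-sided window. The latter accounts for the fact that $u^{(t)}$ cannot affect the outputs before time $t+1$. We take one $r$ for all $I$.

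In an $s$-sparse flat system, each discarded sensor $j\notin I$ has a *predictor*:
$$y_j^{(t)}=\varphi_{I,j}\big(y_I^{(t-r)},\dots,y_I^{(t+r)}\big)\quad\text{generically, for }t\ge r. \tag{II.2}$$

**Definition II.2 (Branch-Free Function).** A closed set $E\subsetneq\mathbb C^N$ is *thin* if every holomorphic map from a connected open subset of $\mathbb C$ to $\mathbb C^N$ either has image in $E$ or meets $E$ at only countably many parameter values. A function is *branch-free* if it is holomorphic outside a thin set. A sensor suite is *branch-free* if its predictors can be chosen as restrictions of branch-free functions.

Removing a closed countable set from a plane domain leaves it connected. Joining two points by a complex line therefore shows that the complement of a thin set is connected.

A composition of branch-free functions is branch-free if it is defined at some point. Indeed, along a curve meeting its domain, we first remove the countably many parameters where the inner functions fail, and then apply the definition to the outer function.

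The class thus contains every formula built from entire functions and division. It excludes roots and logarithms. The assumption concerns only the maps from sensors to sensors, and the map that returns the state is unrestricted.

### D. Problem Formulation

We call a suite *projective* if (I.1) holds for some integers $d_i\ge0$, some $\xi\in K^m$ and some real affine functions $A_i,B_i$.

**Problem II.3.** For which $m$ and $s$ is every branch-free, $s$-sparse flat suite of $m+s$ sensors projective?

## III. From Sparse Flatness to Rational Relations

We begin with a standard dimension count.

**Proposition III.1.** *A flat output $\eta$ has at least $m$ components. If it has exactly $m$, the differentials $d\eta_i^{(t)}$, for $i\in[m]$ and $t\ge0$, are independent. In particular, $s$-sparse flatness implies $p\ge m+s$.*

*Proof.* At a generic point, the map to the window $\eta^{(t-r)},\dots,\eta^{(t+r)}$ has constant rank, and $x^{(t)},u^{(t)}$ are constant on its local fibers. Their differentials therefore lie in the span of those of the window. Consequently the differentials of $\eta^{(0)},\dots,\eta^{(T-1)}$ span a space of dimension at least $m(T-2r)$. Letting $T$ grow proves the first claim.

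Suppose that there are $m$ components and a relation whose latest time is $t_0$. Advancing it makes one differential redundant at each time $t\ge t_0$. The dimension is then at most $(m-1)T+t_0$, which is impossible for large $T$. ∎

For the remainder of this section, the system is $s$-sparse flat with $p=m+s$ and $s\ge1$. The next result does not need branch-freeness.

**Proposition III.2.** *There are integers $d_i\ge0$, unique up to a common additive constant, such that the differentials of $z_i=y_i^{(d_i)}$, $i\in[p]$, span an $m$-dimensional space. Any $m$ of them form a basis of this space.*

*Proof.* Let $|I|=m$ and $j\notin I$. For $t\ge r$, the differential $dy_j^{(t)}$ has a unique expansion in the $dy_i^{(t+k)}$ with $i\in I$ and $|k|\le r$. The set of lags $k$ at which sensor $i$ occurs does not depend on $t$.

We claim that this set $\Lambda$ has exactly one element. Exchange $i$ with $j$, and let $\Lambda'$ be the set of lags at which sensor $j$ occurs in the expansion of $dy_i^{(t)}$. Work modulo the differentials of all samples from $I\setminus\{i\}$. By Proposition III.1, the samples of $i$ remain independent, as do those of $j$. So $\Lambda$ and $\Lambda'$ are nonempty.

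Substitute one expansion into the other, for large $t$. The extreme lags each arise from a single product of nonzero coefficients and cannot cancel. The result must be $dy_i^{(t)}$, so
$$\min\Lambda+\min\Lambda'=0=\max\Lambda+\max\Lambda'.$$
This proves the claim.

Let $\delta_{ji}$ be the lag obtained for $I=[m]$. Take distinct $i,i'\le m$ and distinct $j,j'>m$. Use the expansion of sensor $j$ to eliminate sensor $i$ from that of sensor $j'$. Sensor $i'$ then contributes two nonzero terms, with lags
$$\delta_{j'i'}\qquad\text{and}\qquad\delta_{j'i}-\delta_{ji}+\delta_{ji'}.$$
The claim, applied to $([m]\setminus\{i\})\cup\{j\}$, makes these lags equal. Hence $\delta_{ji}=d_i-d_j$ for suitable integers $d_1,\dots,d_p$, which we may take to be at least $r$. With this choice, each $dz_j$ is a combination of $dz_1,\dots,dz_m$. Any $m$ of the $dz_i$ are independent by Proposition III.1.

For uniqueness, note that the spaces $\operatorname{span}\{dz_i^{(t)}:i\in[p]\}$, $t\ge0$, form a direct sum. Thus $m+1$ differentials $dz_i^{(t_i)}$ from distinct sensors are dependent only if all the $t_i$ agree. Apply this to any other choice of shifts, advanced sufficiently far. ∎

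We next show that no transcendental function can survive in the predictors.

**Proposition III.3.** *If the suite is branch-free, each $z_j$ is a real rational function of any $m$ of the other $z_i$.*

*Proof.* Fix a generic trajectory. The window map in (II.2) is a submersion there. By Proposition III.2, the predictor of $z_j$ locally depends only on the samples $z_I$. Freezing its other arguments gives a branch-free function $\varphi$ of $m$ variables such that $z_j=\varphi(z_I)$ near this trajectory.

For $i\in I$, exchanging $i$ and $j$ similarly gives a branch-free $\psi_i$ with
$$\psi_i\big(w_{I\setminus\{i\}},\varphi(w)\big)=w_i$$
on a real open set. By the identity theorem, this holds outside a thin set. Choose a polydisc around our real point that avoids these thin sets for all $i$.

Restrict $\varphi$ to a complex line that meets the polydisc and is parallel to the $i$th axis. The restriction is holomorphic and injective outside a closed countable set. For a point $c$ in its domain, injectivity makes $1/(\varphi-\varphi(c))$ bounded outside a small disc around $c$. Closed countable subsets of the Riemann sphere are removable for bounded holomorphic functions. The restriction is therefore rational, and injectivity makes it a Möbius map.

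Möbius maps preserve cross-ratios. Fixing three values of the last variable thus expresses $\varphi$ rationally in that variable and three slices of $\varphi$. Induction on the number of variables shows that $\varphi$ is rational. It is real on a real open set, so its coefficients can be taken real. Finally, $z_j=\varphi(z_I)$ holds in $K$ by analytic continuation. ∎

## IV. Projective Rigidity

Call $z=(z_1,\dots,z_p)$ a *birational family* if any $m$ of its members are algebraically independent and generate the field $L=\mathbb R(z_1,\dots,z_p)$. Section III associates such a family with every minimal branch-free suite.

Let $w_1,\dots,w_p$ be indeterminates. For $|S|=m+1$, the polynomial relations among $z_S$ are the multiples of one irreducible polynomial $F_S(w_S)$. For $k\in S$, write $z_k=N/D$ in lowest terms as a function of $z_{S\setminus\{k\}}$. Then $F_S$ is a constant multiple of $Dw_k-N$. Hence
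$$\deg_{w_k}F_S=1\quad\text{and}\quad\partial_kF_S(z)\ne0\qquad(k\in S). \tag{IV.1}$$

**Lemma IV.1.** *Suppose that $z_i=A_i(\xi)/B_i(\xi)$ for an $m$-tuple $\xi$ and real affine $A_i,B_i$, and that any $m$ of the $z_i$ are algebraically independent.*

*(a) Any $m$ of the affine functions $A_i-z_iB_i$ have independent linear parts. Hence $z$ is a birational family and $L=\mathbb R(\xi)$.*

*(b) For $|S|=m+1$, the determinant of the coefficient vectors of $A_i-w_iB_i$, $i\in S$, is a nonzero constant multiple of $F_S$.*

*Proof.* The components of $\xi$ are algebraically independent, and the linear part of $A_i-z_iB_i$ is $B_i(\xi)\nabla(A_i/B_i)(\xi)$. The Jacobian criterion gives the independence in (a). Solving the linear equations then expresses $\xi$ in any $m$ of the $z_i$.

The determinant in (b) vanishes at $z$, because $(1,\xi)$ is a kernel vector. Now set $w_i=z_i$ for all $i\in S$ except one index $j$. These $m$ rows have kernel spanned by $(1,\xi)$, on which the remaining row takes the nonzero value $B_j(\xi)(z_j-w_j)$. The determinant is thus a nonzero multiaffine multiple of $F_S$, and (IV.1) gives (b). ∎

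### A. Two Redundant Sensors

**Lemma IV.2.** *If $z$ is a birational family with $p=m+2$, there is $\xi\in L^m$ in which every $z_i$ is linear-fractional. It is unique up to a real projective transformation.*

*Proof.* Write $F_l=F_{[p]\setminus\{l\}}$. Let $W$ be the space of real multiaffine polynomials that vanish at $z$. It contains the $2p$ polynomials $F_l$ and $w_lF_l$.

*Step 1: $\dim W\le p+1$.* For $|I|=m$, let $\Phi_I$ be the rational map with $z=\Phi_I(z_I)$. Every member of $W$ vanishes on its image. Choose a generic $c\in\mathbb R^p$, so that each $\Phi_I$ is defined at $c_I$ and $\Phi_I(c_I)_k\ne c_k$ for $k\notin I$.

Given $M\subseteq[p]$ with $|M|\le m$, choose $I\supseteq M$ of size $m$. Perturb the coordinates of $c_I$ outside $M$ slightly and apply $\Phi_I$. This gives a common zero $P_M$ of $W$ that agrees with $c$ exactly in the coordinates in $M$.

The polynomial $\prod_{k\notin M'}(w_k-c_k)$ is nonzero at $P_M$ exactly when $M\subseteq M'$. By triangularity, the evaluations at the points $P_M$ are independent functionals on the $2^p$-dimensional space of multiaffine polynomials. There are $2^p-p-1$ of them, which proves the bound.

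*Step 2: a distinguished relation.* Let $W_L$ be the $L$-span of $W$ in $L[w]$, and consider the linear map
$$W_L\to L^p,\qquad F\mapsto\nabla F(z).$$
We have $\partial_1F_1=\partial_2F_2=0$, while $\partial_2F_1(z)$ and $\partial_1F_2(z)$ are nonzero. So the images of $F_1,F_2$ are independent, and the kernel has dimension at most $p-1$.

The kernel contains the $p$ polynomials $G_l=(w_l-z_l)F_l$. There is therefore a nonzero $g\in L^p$ with
$$\sum_{l=1}^p g_l\,(w_l-z_l)F_l(w)=0. \tag{IV.2}$$
Applying $\partial_k\partial_l$ at $w=z$, for $k\ne l$, gives
$$g_k\,\partial_lF_k(z)+g_l\,\partial_kF_l(z)=0. \tag{IV.3}$$
By (IV.1), all the $g_l$ are nonzero and $g$ is unique up to a factor in $L$. In particular, the $G_l$ span a space of dimension $p-1$.

*Step 3: the coordinates.* Together with $F_1,F_2$, the $G_l$ span a space of dimension $p+1$. Hence the $2p$ polynomials $F_l,w_lF_l$ have rank exactly $p+1$, over $L$ and therefore over $\mathbb R$. Their real linear relations form a space of dimension $p-1=m+1$.

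Expand (IV.2) in a basis of these real relations, with coefficients $\theta_0,\dots,\theta_m\in L$. Every $g_l$ and every $g_lz_l$ is then a real linear form in $\theta$. We may assume $\theta_0\ne0$. With $\xi_j=\theta_j/\theta_0$, each $z_l=(g_lz_l)/g_l$ is linear-fractional in $\xi$.

*Step 4: uniqueness.* Take any representation $z_l=A_l(\xi)/B_l(\xi)$. The $m+2$ coefficient vectors of $A_l-w_lB_l$ have length $m+1$, so their signed maximal minors give a linear relation among them. Evaluate this relation at $(1,\xi)$. By Lemma IV.1(b), we obtain (IV.2) with $c_lB_l(\xi)$ in place of $g_l$, for nonzero real constants $c_l$.

The real span of the $A_l(\xi),B_l(\xi)$ is therefore a multiple, by an element of $L$, of
$$V=\operatorname{span}_{\mathbb R}\{g_l,\ g_lz_l:l\in[p]\}.$$
This span lies in $\operatorname{span}_{\mathbb R}\{1,\xi_1,\dots,\xi_m\}$. The two are equal, since ratios of its elements generate a field of transcendence degree $m$. Thus $V$ determines $\xi$ up to a projective transformation. ∎

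The proof is constructive. Equation (IV.3) gives $g$, and the ratios of a basis of $V$ give $\xi$.

### B. Four or More Redundant Sensors

Lemma IV.2 provides coordinates for the first $m+2$ sensors. We must show that the remaining sensors are linear-fractional in the same coordinates. We treat the plane first.

**Lemma IV.3.** *Let $v_1,\dots,v_q$ be rational functions on the complex projective plane, any two of which generate its function field. If $q\ge6$ and $v_1,\dots,v_4$ are linear-fractional, then all the $v_i$ are linear-fractional.*

*Proof.* The level sets of a linear-fractional $v_i$ are the lines through a center $C_i$. These centers are distinct, since functions with the same center are dependent.

Let $v=N/D$ be another member, where $N,D$ are coprime forms of degree $d$. Since $(v_i,v)$ is birational, $v$ has degree one on a general line through $C_i$. Such a line contains no common zero of $N,D$ other than possibly $C_i$. The smaller of the multiplicities of $N$ and $D$ at $C_i$ is therefore $d-1$. If there are $k$ such centers, Bézout's theorem gives
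$$d^2\ge k(d-1)^2. \tag{IV.4}$$

Taking $k=4$ gives $d\le2$. If $d=2$, both conics pass through $C_1,\dots,C_4$. These points are not all collinear, because $N,D$ are coprime. The quadratic forms vanishing on them thus form a two-dimensional space, which $N,D$ span. Any two members of degree two would then be Möbius functions of each other, so there is at most one.

Since $q\ge6$, at least five members are linear-fractional. With $k=5$, inequality (IV.4) excludes $d=2$ as well. ∎

**Lemma IV.4.** *If $z$ is a birational family with $m\ge2$ and $p\ge m+4$, all its members are linear-fractional in a common $\xi\in L^m$.*

*Proof.* Choose $\xi$ for $z_1,\dots,z_{m+2}$ by Lemma IV.2, and regard every $z_i$ as a rational function of $\xi$. Fix $k>m+2$.

Let $\xi^\circ\in\mathbb R^m$ be generic. In particular, for every $I$ of size $m$, the map $z_I$ is regular at $\xi^\circ$ and its rational inverse is regular at $z_I(\xi^\circ)$. At this point $dz_k=\sum_{i\le m}c_i\,dz_i$, with every $c_i\ne0$. In the linear coordinates $\lambda_i=c_i\,dz_i$, the tangent space to the level set of $z_k$ is
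$$H=\{\lambda:\lambda_1+\dots+\lambda_m=0\}.$$

Take distinct $i,j\le m$ and put $J=[m]\setminus\{i,j\}$. Fixing $z_J$ at its value at $\xi^\circ$ defines an affine plane. Any two of the $p-m+2\ge6$ remaining functions generate the function field of this plane, as one sees by restricting the inverse of the corresponding $z_I$. Four of them, namely $z_i,z_j,z_{m+1},z_{m+2}$, are linear-fractional. By Lemma IV.3, so is the restriction of $z_k$.

It follows that $z_k$ is constant along the line through $\xi^\circ$ with direction $e_i-e_j$ in the coordinates $\lambda$. Its Hessian, as a quadratic form, therefore vanishes on every $e_i-e_j$. Polarization on the basis $e_i-e_m$, $i<m$, shows that it vanishes on $H$. Hence the level sets of $z_k$ have zero second fundamental form on a dense open set. There they are locally hyperplanes.

Write $z_k=N/D$ in lowest terms. We have shown that $N-cD$ has a factor of degree one for every $c$ in some interval. It remains to see that $N-cD$ is irreducible for all but finitely many $c$.

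The map $(z_1,\dots,z_{m-1},z_k)$ is an isomorphism from a Zariski open set $\Omega\subseteq\{D\ne0\}$ onto an open subset of $\mathbb C^m$. Within $\Omega$, each nonempty level set of $z_k$ is therefore reduced and irreducible. The polynomials $N-cD$ are pairwise coprime, so only finitely many have a component contained in the complement of $\Omega$. This proves irreducibility.

Thus $N-cD$ is affine for two values of $c$, and $N,D$ are affine. ∎

We can now give the positive half of the answer to Problem II.3.

**Theorem IV.5.** *Let the analytic, submersive system (II.1) be $s$-sparse flat, with a branch-free suite of $p=m+s$ sensors. If $s\notin\{1,3\}$ or $m=1$, then (I.1) holds for a flat output $\xi\in K^m$. For $s\ge2$, this $\xi$ is unique up to a time shift and a real projective transformation.*

*Conversely, suppose that (I.1) holds for a flat output $\xi\in K^m$, with $p\ge m$, and that any $m$ of the functions $A_i/B_i$ have generically independent gradients. Then the suite is $(p-m)$-sparse flat and branch-free.*

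*Proof.* For $s=0$, take $\xi=y$. Otherwise, Propositions III.2 and III.3 give a birational family $z_i=y_i^{(d_i)}$. If $m=1$, each $z_i$ is a Möbius function of $z_1$ by (IV.1). If $m\ge2$, apply Lemma IV.2 for $s=2$ and Lemma IV.4 for $s\ge4$. Advancing the resulting identities gives (I.1).

A finite window of $\xi$ determines any given sufficiently late window of $y$, so $\xi$ is a flat output. Uniqueness follows from Proposition III.2, Lemma IV.1(a), and Lemma IV.2 applied to the first $m+2$ sensors.

For the converse, the components of $\xi$ are independent by Proposition III.1. Lemma IV.1(a) then recovers $\xi^{(t)}$ rationally from the shifted samples of any $m$ sensors. These sensors therefore form a flat output and have rational predictors. ∎

### C. The Two Exceptions

**Theorem IV.6.** *For every $m\ge2$ and $s\in\{1,3\}$, the plant $x^{(t+1)}=u^{(t)}$ on $\mathbb R^m$ has an $s$-sparse flat suite of $m+s$ rational sensors, with rational predictors, that is not projective.*

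*Proof.* Any birational family generating $\mathbb R(x)$ is a minimal suite for this plant. By Proposition III.2, a representation (I.1) must have equal shifts. By Lemma IV.1(a), its $\xi$ is rational in the state at that common time. It therefore suffices to find birational families that are not simultaneously linear-fractional.

*Case $s=1$.* Take $x_1,\dots,x_m$ and $(\sum_kx_k)/(\prod_kx_k-1)$. Their relation is the irreducible multiaffine polynomial
$$F=\sum_{k=1}^{m+1}w_k-\prod_{k=1}^{m+1}w_k.$$
It involves every variable, so the family is birational.

If the family were linear-fractional, $F$ would be a determinant as in Lemma IV.1(b). Following [12], consider $\Delta=\partial_1F\,\partial_2F-F\,\partial_1\partial_2F$. The three-term Plücker identity makes $\Delta$ a constant multiple of
$$\det(A_1,B_1,R)\,\det(A_2,B_2,R),$$
where $R$ denotes the remaining rows. Each factor has degree at most one in $w_3$.

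However, with $P=\prod_{k\ge4}w_k$ and $Q=\sum_{k\ge4}w_k$, direct calculation gives
$$\Delta=Pw_3^2+PQw_3+1.$$
Its discriminant is $P(PQ^2-4)$. This equals $-4$ if $m=2$, and is divisible exactly once by $w_4$ if $m\ge3$. In neither case is it the square of a real rational function, so the factorization is impossible.

*Case $s=3$.* Put $S_j=\sum_{k=1}^mk^jx_k$. Take $x_1,\dots,x_m$ together with
$$\mu=\frac{S_1+1}{S_0},\qquad\nu=\frac{S_1-1}{S_0},\qquad\omega=S_2-\frac{S_1^2-1}{S_0}.$$
Define
$$(T_0,T_1,T_2)=\sum_{k=1}^mx_k(1,k,k^2)+\omega\,(0,0,-1), \tag{IV.5}$$
and call $x_1,\dots,x_m,\omega$ the *coefficients*. We check that any three discarded sensors can be recovered rationally.

- Suppose that $\mu$ and $\nu$ are both retained. They determine $T_0=2/(\mu-\nu)$, $T_1=\mu T_0-1$ and $T_2=\mu\nu T_0$. Any three vectors in (IV.5) are independent, so the three missing coefficients follow.
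- Suppose that only $\mu$ is retained. The equations $T_1-\mu T_0=-1$ and $T_2-\mu T_1=-\mu$ are linear in the two missing coefficients. Their columns are $(k-\mu)(1,k)$ for $x_k$ and $(0,-1)$ for $\omega$, and any two are independent. If only $\nu$ is retained, use $T_1-\nu T_0=1$ and $T_2-\nu T_1=\nu$.
- Suppose that neither is retained. The equation $T_0T_2-T_1^2=-1$ is affine in each coefficient. Its slope is $T_0(k-\mu)(k-\nu)$ in $x_k$ and $-T_0$ in $\omega$. These are nonzero, so the missing coefficient follows.

The family is thus birational. Its first $m+2$ members are linear-fractional in $x$. By uniqueness in Lemma IV.2, a representation of the whole family would make $\omega$ linear-fractional in $x$ as well. But
$$\omega=\frac{1+\sum_{i<j}(i-j)^2x_ix_j}{x_1+\dots+x_m}.$$
The numerator is quadratic. It is not divisible by the denominator, since it equals $1$ at the origin. ∎

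Branch-freeness cannot be omitted from Theorem IV.5. For the same plant with $m=2$, any two of
$$x_1,\qquad x_2,\qquad x_1+x_2,\qquad x_1+x_1^3-x_2$$
define a diffeomorphism of $\mathbb R^2$. The irreducible relation among the first, second and fourth is not multiaffine, so this minimal suite is not projective.

Minimality cannot be omitted either. Consider $x_1^{(t+1)}=x_2^{(t)}$, $x_2^{(t+1)}=u^{(t)}$, with sensors $y_i=x_1+ix_2$ for $i\in[s+2]$. This linear suite is $s$-sparse flat and has $m+s+1$ sensors. No two samples of distinct sensors have proportional differentials, which rules out (I.1).

## V. Case Study: Reconstruction with a Minimal Suite

### A. A Linear Reconstruction Problem

The hypothesis used in [1] to withstand $\bar s$ attacks is $2\bar s$-sparse flatness. Since $2\bar s$ is even, Theorem IV.5 applies for every attack budget.

**Corollary V.1.** *Let (II.1) be $2\bar s$-sparse flat, with a branch-free suite of $p=m+2\bar s$ sensors. Take $\xi,d_i,A_i,B_i$ from Theorem IV.5. Fix $t$ and a generic trajectory, and suppose that at most $\bar s$ of the received samples*
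$$\rho_i=y_i^{(t+d_i)}+a_i^{(t+d_i)}$$
*are corrupted, by arbitrary amounts. Then $\xi^{(t)}$ is the only $\eta\in\mathbb R^m$ that satisfies at least $p-\bar s$ of the linear equations*
$$A_i(\eta)-\rho_iB_i(\eta)=0. \tag{V.1}$$
*The equations it violates are exactly those of the corrupted samples.*

*Proof.* Generically, every $B_i(\xi^{(t)})$ is nonzero, and the independence in Lemma IV.1(a) holds at $\xi^{(t)}$. The $i$th residual at this point is $-a_i^{(t+d_i)}B_i(\xi^{(t)})$, so it vanishes exactly for the uncorrupted samples. Any point satisfying $p-\bar s$ equations satisfies at least $m$ uncorrupted ones. These have $\xi^{(t)}$ as their only solution. ∎

Problem (V.1) uses one sample per sensor and involves neither the input nor the dynamics. The corrupted set may change from one aligned group of samples to the next. State and input follow from a finite window of the recovered $\xi$. Selecting the consistent equations is still a combinatorial task, and we make no polynomial-time claim for it.

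### B. A Planar Vehicle

Consider a vehicle with position $q\in\mathbb R^2$ and dynamics $q^{(t+1)}=q^{(t)}+v^{(t)}$, $v^{(t+1)}=v^{(t)}+u^{(t)}$. Equip it with the sensors
$$y=\Big(q_1,\ \ q_2+v_2,\ \ q_1q_2,\ \ \frac{q_1(q_2-1)}{q_1-1}\Big).$$
Only the first is linear-fractional in $q$. With shifts $(1,0,1,1)$ and the flat output $\xi^{(t)}=(q_1,q_1q_2)^{(t+1)}$, the readings become
$$\xi_1,\qquad\frac{\xi_2}{\xi_1},\qquad\xi_2,\qquad\frac{\xi_2-\xi_1}{\xi_1-1}.$$
The suite is therefore $2$-sparse flat by the converse in Theorem IV.5.

At $q^{(t+1)}=(2,3)$, the true readings are $(2,3,6,4)$. If an attacker changes the third to $10$, equations (V.1) describe the lines
$$\eta_1=2,\qquad\eta_2=3\eta_1,\qquad\eta_2=10,\qquad\eta_2=5\eta_1-4.$$
The only point on three of them is $(2,6)$. It gives the correct position and identifies the attacked sensor.

## VI. Conclusions

For analytic, submersive plants with $m\ge2$ inputs, minimality forces a branch-free $s$-sparse flat suite to be projective exactly when $s\notin\{1,3\}$. This covers every attack budget in secure reconstruction, where it gives the linear problem (V.1) on generic trajectories. We have not classified the nonprojective suites with $s=3$. Lemma IV.2 shows that each of them becomes projective when any one sensor is removed.
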